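\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1}\ }{\hfill$\square$\par\medskip}
\numberwithin{equation}{section}

\title{\bf Proximal point algorithms keep a non-ergodic rate under nonlinear constraints and lose it under every non-quadratic block kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule\bigskip
\noindent{\bf Abstract}\vskip1mm
With a quadratic proximal term, the last iterate of the Proximal Point Algorithm (PPA) has residual $\mathcal O(1/\sqrt T)$ after $T$ steps. We study this rate for non-quadratic proximal terms. Our main theorem concerns terms obtained by applying a smooth, strictly convex kernel to each block of variables. It shows that a non-ergodic rate independent of the number of blocks exists if and only if the kernel is quadratic. For every other kernel and every $T$, we construct a cocoercive operator on $\mathcal O(\log^7T)$ blocks for which the residual at step $T$ exceeds a constant independent of $T$, although the iterates lie in an arbitrarily small ball around an interior solution. The same lower bound holds for mirror prox, for optimistic mirror descent and, on piecewise linear programs, for the Bregman primal-dual algorithm. In contrast, the non-quadratic term that customizes PPA to non-separable nonlinear convex constraints does preserve the sharp $\mathcal O(1/\sqrt T)$ rate. These results address two questions of Bai, Li, Dai and Li.
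\bigskip\hrule\bigskip

\section{Introduction}

We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|z\|_G^2=\ip{z}{Gz}$ when $G$ is positive definite. The normal cone to a convex set $\Lambda$ is $N_\Lambda$. A map $F$ is $\beta$-cocoercive if $\ip{F(z)-F(z')}{z-z'}\ge\beta\|F(z)-F(z')\|^2$ for all $z,z'$. Such a map is monotone and $(1/\beta)$-Lipschitz. The Bregman distance of a differentiable function $h$, called the kernel, is
\[
D_h(z,w)=h(z)-h(w)-\ip{\nabla h(w)}{z-w}.
\]

Consider the convex program
\begin{equation}\label{prob}
\min\ f(x)\qquad\mbox{s.t.}\quad g_j(x)\le0\ \ (j\in\mathcal I),\qquad g_j(x)=0\ \ (j\notin\mathcal I),
\end{equation}
where $f$ is closed, proper and convex on $\R^n$ and $g=(g_1,\dots,g_m)$. Typically $f$ is a sum of nonsmooth functions of separate blocks of $x$. The constraints may couple the blocks in any way, and a smooth coupling term in the objective can be written as one more constraint. Put $\Lambda=\{\lambda\in\R^m:\lambda_j\ge0,\ j\in\mathcal I\}$. The KKT points of (\ref{prob}) are the zeros of the monotone operator
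\begin{equation}\label{kkt}
F(w)=\left(\begin{array}{c}\partial f(x)+g'(x)\tr\lambda\\ -g(x)+N_\Lambda(\lambda)\end{array}\right),\qquad w=(x,\lambda).
\end{equation}

\begin{assumption}\label{ass1}
Problem (\ref{prob}) has a KKT point $w^*$. Each $g_j$ is convex, and is affine if $j\notin\mathcal I$. The Jacobian $g'$ is $M$-Lipschitz on $\R^n$.
\end{assumption}

For any monotone operator $F$, the Proximal Point Algorithm (PPA) with kernel $h$ determines $w^k$ from $w^{k-1}$ by
\begin{equation}\label{ppa}
v^k:=\nabla h(w^{k-1})-\nabla h(w^k)\in F(w^k).
\end{equation}
We call $\|v^k\|$ the residual. A non-ergodic rate is a bound on $\|v^T\|$ that tends to zero uniformly over a class of problems. Kernels are usually chosen block by block, so that they do not couple the subproblems.

\begin{assumption}\label{ass2}
The function $\psi$ is $C^4$ on an open convex set $U\subset\R^d$ and has a positive definite Hessian. Its $p$-block kernel is $h(w)=\psi(w_1)+\cdots+\psi(w_p)$ on $U^p$.
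\end{assumption}

Examples are the entropy, the logarithmic barrier, $-\log\det$, and small smooth perturbations of $\frac12\|\cdot\|^2$.

PPA goes back to Martinet \cite{Mar} and Rockafellar \cite{Roc}. For $h=\frac12\|\cdot\|_G^2$ its residual is nonincreasing in the $G^{-1}$-norm, which gives the non-ergodic rate $\mathcal O(1/\sqrt T)$ \cite{BL}. The argument extends to relaxed and splitting methods \cite{HY,DY}, and the order is sharp \cite{GY,CSY}. Bai et al.\ \cite{Bai} chose a parameterized matrix $G$ that splits linearly constrained multi-block problems, and proved an ergodic $\mathcal O(1/T)$ rate. They left two questions open: whether a PPA exists for non-separable problems with nonlinear constraints, and what can be proved in the non-ergodic sense. For their quadratic kernel, the argument just mentioned answers the second question. It no longer applies when the constraints are nonlinear, because the proximal matrix must then follow the Jacobian; see Wang and Gong \cite{WG} for an algorithm of this kind.

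Non-quadratic kernels were introduced into PPA by Censor and Zenios \cite{CZ} and Eckstein \cite{Eck}. They also underlie mirror prox \cite{Nem}, optimistic mirror descent \cite{RS} and the Bregman primal-dual algorithm \cite{CP}. These methods have ergodic $\mathcal O(1/T)$ rates. For the Euclidean versions of the first two, $\mathcal O(1/\sqrt T)$ last-iterate rates were established in \cite{GPDO,GLG,COZ}. For other kernels there are best-iterate bounds \cite{APFS} and local rates under second-order sufficient conditions \cite{AIMM}. The closest negative result is that of Cai et al.\ \cite{Cai}. They showed that optimistic follow-the-regularized-leader methods, including optimistic multiplicative weights, have no uniform last-iterate rate on $2\times2$ games. Their iterates come arbitrarily close to the boundary of the simplex, where the entropy is singular. We know of no earlier result that decides whether (\ref{ppa}) or mirror prox has a non-ergodic rate when the kernel is smooth and strongly convex but not quadratic.

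This paper proves the following two results.
\begin{itemize}
\item Subtracting $\ip{\lambda}{g(x)}$ from a quadratic kernel gives a PPA for (\ref{prob}) with split subproblems, and its last iterate has the sharp rate $\mathcal O(1/\sqrt T)$ (Theorem \ref{thm-pos}).
\item For every non-quadratic $\psi$, the residual of (\ref{ppa}) can exceed a fixed constant at an arbitrarily late step $T$, with only $\mathcal O(\log^7T)$ blocks. The same is true for the three other methods named above (Theorem \ref{thm-neg}). Hence a non-ergodic rate independent of $p$ characterizes quadratic kernels (Corollary \ref{cor}).
\end{itemize}
The second is our main result. Section 2 forms the algorithms and proves both theorems, apart from one lemma. Section 3 constructs the test sequence required by that lemma, and Section 4 concludes.

\section{Main results}

\subsection{Formation of the algorithms}

Every sequence satisfying (\ref{ppa}) obeys the three-point identity
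\begin{equation}\label{three}
\ip{v^k}{w^k-w}=D_h(w,w^{k-1})-D_h(w,w^k)-D_h(w^k,w^{k-1}).
\end{equation}
Its left side is nonnegative when $0\in F(w)$.

To make (\ref{ppa}) implementable for the operator (\ref{kkt}), take convex kernels $h_1,h_2$ and use
\begin{equation}\label{H}
H(x,\lambda)=h_1(x)+h_2(\lambda)-\ip{\lambda}{g(x)}.
\end{equation}
The implicit term $g'(x^k)\tr\lambda^k$ cancels in $F(w^k)+\nabla H(w^k)$, and (\ref{ppa}) with kernel $H$ becomes the following method.

\vskip3mm\hrule\vskip2mm
\noindent{\bf Algorithm 2.1} (Customized PPA for Problem (\ref{prob}))
\vskip1.5mm\hrule\vskip2mm
\noindent 1\quad Choose $x^0$ and $\lambda^0\in\Lambda$;\\
2\quad {\bf For} $k=1,2,\dots$ {\bf do}\\
3\qquad $x^k=\arg\min_x\left\{f(x)+\ip{\lambda^{k-1}}{g'(x^{k-1})x}+D_{h_1}(x,x^{k-1})\right\}$;\\
4\qquad $\lambda^k=\arg\min_{\lambda\in\Lambda}\left\{-\ip{\lambda}{2g(x^k)-g(x^{k-1})}+D_{h_2}(\lambda,\lambda^{k-1})\right\}$.
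\vskip2mm\hrule\vskip3mm

If $f$ and $h_1$ are block separable, then step 3 splits into parallel subproblems, whether or not $g$ is separable.

\begin{remark}\rm
The iteration itself is known. For affine $g$ it is the Bregman primal-dual algorithm of Chambolle and Pock \cite{CP}. For nonlinear $g$ it is the constant-step method of Hamedani and Aybat \cite{HA}, who proved convergence and an ergodic rate. Kernels of the form (\ref{H}) appear in Valkonen \cite{Val}. Our contribution concerns the last iterate.
\end{remark}

For single-valued $F$ we also consider the explicit schemes
\begin{equation}\label{mp}
\nabla h(z^k)=\nabla h(w^{k-1})-F(\bar w^{k-1}),\qquad \nabla h(w^k)=\nabla h(w^{k-1})-F(z^k).
\end{equation}
The choice $\bar w^k=w^k$ gives mirror prox. The choice $\bar w^k=z^k$, with $z^0=w^0$, gives optimistic mirror descent. Any constant step size is absorbed into $F$.

\subsection{Convergence analysis for nonlinear constraints}

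In this subsection $h_1=\frac\sigma2\|\cdot\|^2$ and $h_2=\frac s2\|\cdot\|^2$ with $\sigma,s>0$. Let
\[
G={\rm Diag}(\sigma\mathbf I,s\mathbf I),\qquad R=\|w^0-w^*\|_G,\qquad \mathcal B=\{w:\|w-w^*\|_G\le4R\}.
\]
We require
\begin{equation}\label{region}
\|g'(x)\|\le\frac{\sqrt{\sigma s}}8\quad\mbox{and}\quad M\|\lambda\|\le\frac\sigma8\qquad\mbox{for all }(x,\lambda)\in\mathcal B.
\end{equation}
The set $\mathcal B$ depends on the parameters only through $\sigma/s$. So (\ref{region}) holds for any fixed ratio once $\sigma$ is large enough.

The substitution $(x,\lambda,g)\to(\sqrt\sigma x,\sqrt s\lambda,g/\sqrt s)$ preserves the algorithm and (\ref{region}). We therefore take $\sigma=s=1$ in the next two lemmas and in the proof of Theorem \ref{thm-pos}. Since $\mathcal B$ contains a point with $\|\lambda\|\ge4R$, we have $MR\le1/32$. By (\ref{region}), the gradient of $\ip{\lambda}{g(x)}$ is $\frac14$-Lipschitz on $\mathcal B$. Hence, for $w,w'\in\mathcal B$,
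\begin{equation}\label{equiv}
\tfrac38\|w'-w\|^2\le D_H(w',w)\le\tfrac58\|w'-w\|^2,\qquad \|\nabla H(w')-\nabla H(w)\|\le\tfrac54\|w'-w\|.
\end{equation}
Write $D_k=D_H(w^{k+1},w^k)$.

\begin{lemma}\label{lem-ball}
All iterates lie in $\mathcal B$, and $\sum_{k\ge0}D_k\le\frac58R^2$.
\end{lemma}
\begin{proof}
Suppose that $w^k\in\mathcal B$ and $D_H(w^*,w^k)\le\frac58R^2$, as is true for $k=0$. Then $\|w^k-w^*\|\le1.3R$. The point $w^*$ is fixed by the algorithm, and proximal maps and projections are nonexpansive. Thus
\[
\|x^{k+1}-x^*\|\le\tfrac54\cdot1.3R\le1.7R,\qquad
\|\lambda^{k+1}-\lambda^*\|\le1.3R+\tfrac18(2\cdot1.7R+1.3R)\le2R,
\]
so $w^{k+1}\in\mathcal B$ and $D_k\ge0$. By (\ref{three}), $D_H(w^*,w^{k+1})+D_k\le D_H(w^*,w^k)$. This closes the induction, and summation gives the second claim.
\end{proof}

Since $H$ is not quadratic, one expects an error of third order in the step length when $D_k$ is compared with $D_{k-1}$. The convexity of the constraints and the sign of the multipliers reduce it to fourth order.

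\begin{lemma}\label{lem-quasi}
For every $k\ge1$ we have $D_k\le D_{k-1}+2M^2(D_k+D_{k-1})^2$.
\end{lemma}
\begin{proof}
Put
\[
\xi=x^{k+1}-x^k,\quad \zeta=\lambda^{k+1}-\lambda^k,\quad \Delta=g(x^{k+1})-g(x^k),\quad J=g'(x^k),\quad P=\Delta-J\xi.
\]
A subscript ``$-$'' denotes the same quantity with $k-1$ in place of $k$. Also put
\[
Q=J\xi_--\Delta_-,\qquad q=(J-J_-)\tr\lambda^{k-1},\qquad \hat\xi=\xi-\xi_-,\qquad\hat\zeta=\zeta-\zeta_-.
\]
By the definition of $H$,
\[
D_k=\tfrac12\|\xi\|^2+\tfrac12\|\zeta\|^2-\ip{\zeta}{\Delta}-\ip{\lambda^k}{P}.
\]
The monotonicity of $\partial f$ and of $N_\Lambda$, applied to two consecutive steps, gives
\[
\langle\hat\xi+J\tr\zeta_-+q,\xi\rangle\le0,\qquad \langle\hat\zeta-2\Delta+\Delta_-,\zeta\rangle\le0.
\]
Add these inequalities and use the identities
\begin{align*}
\ip{\zeta_-}{J\xi}&=\ip{\zeta_-}{\Delta}-\ip{\lambda^k}{P}+\ip{\lambda^{k-1}}{P},\\
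\ip{q}{\xi}&=\ip{\lambda^{k-1}}{P_-+Q}+\langle q,\hat\xi\rangle,\\
\ip{\zeta_-}{\Delta}-\ip{\zeta}{2\Delta-\Delta_-}&=-\ip{\zeta}{\Delta}+\ip{\zeta_-}{\Delta_-}-\langle\hat\zeta,J\hat\xi+P+Q\rangle.
\end{align*}
The result is
\begin{equation}\label{keyineq}
D_k-D_{k-1}+\tfrac12\|\hat\xi\|^2+\tfrac12\|\hat\zeta\|^2-\langle\hat\zeta,J\hat\xi+P+Q\rangle+\ip{\lambda^{k-1}}{P+Q}+\langle q,\hat\xi\rangle\le0.
\end{equation}

The function $\ell=\ip{\lambda^{k-1}}{g(\cdot)}$ is convex and has a $\frac18$-Lipschitz gradient on $\R^n$. It therefore satisfies $D_\ell(x,x')\ge4\|\nabla\ell(x)-\nabla\ell(x')\|^2$ \cite[Theorem 2.1.5]{Nes}. In particular,
\[
\ip{\lambda^{k-1}}{P}=D_\ell(x^{k+1},x^k)\ge0,\qquad \ip{\lambda^{k-1}}{Q}=D_\ell(x^{k-1},x^k)\ge4\|q\|^2.
\]
Moreover,
\begin{gather*}
4\|q\|^2+\langle q,\hat\xi\rangle\ge-\tfrac1{16}\|\hat\xi\|^2,\qquad
\langle\hat\zeta,J\hat\xi\rangle\le\tfrac1{16}\big(\|\hat\xi\|^2+\|\hat\zeta\|^2\big),\\
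\langle\hat\zeta,P+Q\rangle\le\tfrac14\|\hat\zeta\|^2+\|P+Q\|^2.
\end{gather*}
So (\ref{keyineq}) yields $D_k-D_{k-1}\le\|P+Q\|^2$. Finally, (\ref{equiv}) gives $\|P+Q\|\le\frac M2(\|\xi\|^2+\|\xi_-\|^2)\le\frac43M(D_k+D_{k-1})$.
\end{proof}

\begin{theorem}\label{thm-pos}
Let Assumption \ref{ass1} and (\ref{region}) hold. Then the iterates of Algorithm 2.1 converge to a KKT point. For every $T\ge1$, the vector $v^T=\nabla H(w^{T-1})-\nabla H(w^T)\in F(w^T)$ satisfies
\[
\|v^T\|_{G^{-1}}\le\frac{2\|w^0-w^*\|_G}{\sqrt T}.
\]
The constraint violation at $x^T$ and the error $|f(x^T)-f(x^*)|$ are also $\mathcal O(1/\sqrt T)$.
\end{theorem}
\begin{proof}
Fix $l\ge0$ and let $\bar D=\sup_{k\ge l}D_k$. Summing the inequality of Lemma \ref{lem-quasi} and using Lemma \ref{lem-ball},
\[
\bar D\le D_l+4M^2\bar D\sum_{k>l}(D_k+D_{k-1})\le D_l+5M^2R^2\bar D\le D_l+\bar D/200.
\]
Hence $D_{T-1}\le1.01D_l$ for all $l<T$, and $TD_{T-1}\le1.01\cdot\frac58R^2$. The bound on $v^T$ now follows from (\ref{equiv}).

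The graph of $F$ is closed, so any cluster point $w^\infty$ is a KKT point in $\mathcal B$. By (\ref{three}), $D_H(w^\infty,w^k)$ is nonincreasing. It tends to zero along a subsequence, so $w^k\to w^\infty$.

Write $v^T=(v_x,v_\lambda)$. The vector $g(x^T)+v_\lambda$ lies in the polar cone of $\Lambda$ and is orthogonal to $\lambda^T$. The violation is therefore at most $\|v_\lambda\|$. Convexity of the Lagrangian in $x$ gives
\[
\ip{\lambda^*}{v_\lambda}\le f(x^T)-f(x^*)\le\ip{v_x}{x^T-x^*}+\ip{\lambda^T}{v_\lambda},
\]
which proves the last claim.
\end{proof}

\begin{remark}\rm
The order of the residual bound is sharp. Take $f=0$ on $\R$, the constraint $x/\sqrt T=0$ with $T\ge64$, and $\sigma=s=1$. Then $\ip{v^k}{w^k}=0$ and $\|v^k\|=\|w^k\|/\sqrt T$. By (\ref{three}) and (\ref{equiv}), each step multiplies $D_H(0,w^k)$ by $1-\mathcal O(1/T)$. Thus $\|v^T\|$ is of order $R/\sqrt T$.
\end{remark}

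\subsection{Lower bounds for non-quadratic block kernels}

We now show that smoothness and strong convexity of the kernel do not suffice for a result like Theorem \ref{thm-pos}. As in performance estimation \cite{RTBG}, we prescribe the iterates first and interpolate an operator afterwards. The following lemma, proved in Section 3, supplies the iterates.

\begin{lemma}\label{lem-seq}
Let $\psi$ satisfy Assumption \ref{ass2}, with $\nabla\psi(0)=0$ and $\nabla^3\psi(0)\ne0$. Let $U$ contain the closed ball of radius $r>0$ about $0$, and let $\beta>0$. Then there are $c,C>0$ with the following property. For every $T\ge2$ there exist $p\le C\log^7T$ and $w^{-1},w^0,\dots,w^T\in U^p$, all of norm at most $r$, such that the vectors $v^k=\nabla h(w^{k-1})-\nabla h(w^k)$ satisfy
\[
\|v^k\|\le1/\beta\quad(0\le k\le T),\qquad\|v^T\|\ge c,
\]
and, for all $k,l\in\{*,0,1,\dots,T\}$,
\begin{equation}\label{robust}
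\ip{w^k-w^l}{v^k-v^l}\ge\beta\|v^k-v^l\|\left(\|v^k-v^l\|+\delta_k+\delta_l\right).
\end{equation}
Here $w^*=v^*=0$, $\delta_*=\delta_0=0$, and $\delta_k=\|v^k-v^{k-1}\|$ for $k\ge1$.
\end{lemma}

\begin{theorem}\label{thm-neg}
Let $\psi$ satisfy Assumption \ref{ass2}, and let $\nabla^3\psi(a)\ne0$ for some $a\in U$. Let $r,\beta,\eta>0$ be arbitrary. Then there are $c,C>0$ such that, for every $T\ge2$, the following hold for some $p\le C\log^7T$, with $\mathbf a=(a,\dots,a)\in U^p$.
\begin{itemize}
\item[(a)] There are a $\beta$-cocoercive map $F:\R^{dp}\to\R^{dp}$ with $F(\mathbf a)=0$ and a point $w^0$ from which PPA, mirror prox and optimistic mirror descent, with the $p$-block kernel, generate the same points $w^1,\dots,w^T$. These satisfy
\[
\max_{0\le k\le T}\|w^k-\mathbf a\|\le r,\qquad\|F(w^T)\|\ge c.
\]
\item[(b)] There is a problem $\min\{f(x):Ax=b\}$ on $\R^{2dp}$, with $f$ convex and piecewise linear, $\|A\|=\eta$, and KKT point $((\mathbf a,\mathbf a),\mathbf a)$, with the following property. From a suitable starting point, Algorithm 2.1 with the $2p$-block kernel as $h_1$ and the $p$-block kernel as $h_2$ stays within distance $r$ of this KKT point for $0\le k\le T$, and
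\[
\|Ax^T-b\|\ge c.
\]
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that $a=0$ and $\nabla\psi(0)=0$. Indeed, linear terms in $\psi$ do not affect the algorithms, and translating the multiplier only adds an affine function to $f$. Choose $\rho>0$ and $L\ge1$ so that $\nabla\psi$ and its inverse are defined and $L$-Lipschitz on the closed ball of radius $\rho$ about $0$. The same is then true of $\nabla h$ for every $p$. Apply Lemma \ref{lem-seq} with
\[
r_1=\frac{\min\{r,\rho\}}{4L^2},\qquad\beta_1=\max\Big\{\beta,\ L+\frac L{\eta^2},\ \frac1{r_1},\ \frac1{\eta r_1}\Big\}
\]
in place of $r$ and $\beta$. Then $w^k$, $v^k$ and $v^k/\eta$ all have norm at most $r_1$. Let $\mathcal B_k$ be the closed ball with center $w^k$ and radius $\beta_1\delta_k$. By (\ref{robust}),
\begin{equation}\label{balls}
\ip{z-z'}{v^k-v^l}\ge\beta_1\|v^k-v^l\|^2\qquad(z\in\mathcal B_k,\ z'\in\mathcal B_l,\ k,l\in\{*,0,\dots,T\}).
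\end{equation}
For $1\le k\le T+1$ define $z^k$ by
\begin{equation}\label{zk}
\nabla h(z^k)=\nabla h(w^{k-1})-v^{k-1}.
\end{equation}
The right side has norm at most $2Lr_1\le\rho$, so $z^k$ exists and $\|z^k\|\le r/2$. For $k\le T$ we have $\nabla h(z^k)-\nabla h(w^k)=v^k-v^{k-1}$. Hence $\|z^k-w^k\|\le L\delta_k$ and $z^k\in\mathcal B_k$.

(a) By (\ref{balls}), the rule $z\mapsto z-2\beta_1v^k$ for $z\in\mathcal B_k$ defines a nonexpansive map on the union of the balls. By Kirszbraun's theorem \cite{Kir}, it extends to a nonexpansive map $N$ on $\R^{dp}$. Then $F=(\mathbf I-N)/(2\beta_1)$ is $\beta_1$-cocoercive and equals $v^k$ on $\mathcal B_k$. In particular, $F(0)=0$, $F(w^0)=v^0$, and $F(w^k)=F(z^k)=v^k$ for $1\le k\le T$. So (\ref{ppa}) and both versions of (\ref{mp}) hold. Each step has at most one solution, because $\nabla h$ is strictly monotone and $F$ is monotone.

(b) Write $x=(x',x'')$ with $x',x''\in\R^{dp}$, and take $g(x)=Ax=-\eta x''$ and $b=0$. We shall arrange that
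\[
x^k=(w^k,v^k/\eta),\qquad\lambda^k=z^{k+1}\qquad(0\le k\le T).
\]
These points satisfy $\|(x^k,\lambda^k)\|\le r$ and $Ax^k=-v^k$. By (\ref{zk}),
\[
\nabla h(\lambda^k)-\nabla h(\lambda^{k-1})=-2v^k+v^{k-1}=2Ax^k-Ax^{k-1},
\]
which is step 4. Step 3 is equivalent to $(v^k,\eta\hat z^k)\in\partial f(x^k)$, where
\[
\hat z^k=z^k+\eta^{-1}\left(\nabla h(v^{k-1}/\eta)-\nabla h(v^k/\eta)\right).
\]
Since $\|\hat z^k-w^k\|\le(L+L/\eta^2)\delta_k$, we have $\hat z^k\in\mathcal B_k$. Set $\hat z^*=0$ and define a perturbed Fitzpatrick function \cite{Fit} by
\[
f=\max_{k\in\{*,1,\dots,T\}}\ell_k,\qquad \ell_k(x)=\ip{v^k}{x'}+\ip{\hat z^k}{\eta x''-v^k}.
\]
With $x^*=0$, inequality (\ref{balls}) gives
\[
\ell_l(x^l)-\ell_k(x^l)=\ip{w^l-\hat z^k}{v^l-v^k}\ge0\qquad(k,l\in\{*,1,\dots,T\}).
\]
Thus $\nabla\ell_l\in\partial f(x^l)$. For $l\ge1$ this is step 3. For $l=*$ it shows that the origin is a KKT point. The steps are again unique, and $\|Ax^T\|=\|v^T\|\ge c$.
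\end{proof}

\begin{corollary}\label{cor}
Under Assumption \ref{ass2}, the following are equivalent.
\begin{itemize}
\item[(i)] The function $\psi$ is quadratic.
\item[(ii)] For every $a\in U$ there are $r>0$ and a sequence $\epsilon_T\to0$ such that $\|v^T\|\le\epsilon_T$ for every $p$, every monotone $F$ with $0\in F(\mathbf a)$, and all $w^0,\dots,w^T$ satisfying (\ref{ppa}) with $\|w^0-\mathbf a\|\le r$.
\end{itemize}
\end{corollary}
\begin{proof}
If (ii) holds, then $\nabla^3\psi=0$ on $U$ by Theorem \ref{thm-neg}. The converse is classical \cite{BL}. If $h$ has constant Hessian $G$, monotonicity gives $\ip{v^k-v^{k+1}}{G^{-1}v^{k+1}}\ge0$, so $\|v^k\|_{G^{-1}}$ is nonincreasing. Then (\ref{three}) yields $T\|v^T\|_{G^{-1}}^2\le\|w^0-\mathbf a\|_G^2$. The extreme eigenvalues of $G$ do not depend on $p$.
\end{proof}

\begin{remark}\rm
Since $p=\mathcal O(\log^7T)$, Theorem \ref{thm-neg} also excludes every bound $\mathcal O(p^KT^{-\gamma})$ with $K,\gamma>0$. Smaller constant step sizes do not help, because $\beta$ and $\eta$ are arbitrary. Neither does a good starting point, because $r$ is arbitrary. In particular, the Hessian of the kernel can be as close to a constant as desired on a ball containing the iterates.
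\end{remark}

Some growth of $p$ is necessary in Theorem \ref{thm-neg}, as the next result shows.

\begin{proposition}\label{prop}
Let $F$ be monotone on $\R^n$, with $0\in F(w^*)$ and $\|w^0-w^*\|\le r$. Suppose that $h$ is $\mu$-strongly convex with $L$-Lipschitz gradient on a convex set containing $w^*$ and the iterates of (\ref{ppa}). Then $\|v^T\|\le\epsilon_T$, where $\epsilon_T\to0$ depends only on $n,\mu,L,r$.
\end{proposition}
\begin{proof}
Below, $C$ depends only on $\mu,L,r$. By (\ref{three}), $\|w^k-w^*\|\le C$ and $\sum_k\|v^k\|^2\le C$. Fix $\epsilon>0$. Choose $m=m(n,C,\epsilon)$ so that among any $m$ iterates, two are within distance $\epsilon$.

Any $K$ consecutive indices contain one with $\|v^k\|^2\le C/K$. So, if $T$ exceeds a threshold depending only on $m,C,\epsilon$, we can successively choose
\[
T>k_1>\cdots>k_m\ge1\qquad\mbox{with}\qquad\|v^{k_{i+1}}\|\le\epsilon^2/(T-k_i).
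\]
Take $i<j$ with $\|w^{k_i}-w^{k_j}\|\le\epsilon$. By monotonicity, $\ip{v^k}{w^k-w^{k_j}}\ge-C\epsilon^2/(T-k_i)$ for every $k\ge1$. Summing (\ref{three}) with $w=w^{k_j}$ over $k_i<k\le T$ gives $D_h(w^T,w^{T-1})\le C\epsilon^2$. Hence $\|v^T\|\le C\epsilon$.
\end{proof}

\section{Construction of the test sequence}

This section proves Lemma \ref{lem-seq}. The iterates will sample a pulse that travels along a line of blocks, keeping its shape while gaining speed. For a quadratic kernel, any gain of speed violates monotonicity. We choose the shape so that the cubic term of $\psi$ cancels this violation to leading order, for every pair of points on the curve. A slow loss of amplitude absorbs the remaining errors. The total loss is bounded, while the total gain of speed is not.

The transfer of energy to faster time scales is analogous to the cascade in Tao's averaged Navier--Stokes equation \cite{Tao}, although no result from that work is used.

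From now on $s,t$ are real variables and $u=s-t$. The constants $c,C>0$ and those implicit in $\mathcal O(\cdot)$ may change from line to line. Until the final proof, they depend only on $\psi$ and $r$.

\subsection{Test curve}

Since $\nabla^3\psi(0)\ne0$, there is $e\in\R^d$ with
\[
\ip{e}{\nabla^2\psi(0)e}=1,\qquad\kappa:=\tfrac12\nabla^3\psi(0)[e,e,e]<0.
\]
For real $\xi$ with $\|\xi e\|\le r$, Taylor's formula gives
\begin{equation}\label{taylor}
\ip{e}{\nabla\psi(\xi e)}=\xi+\kappa\xi^2+\varrho(\xi),\qquad|\varrho'(\xi)|\le C\xi^2,\quad|\varrho''(\xi)|\le C|\xi|.
\end{equation}
The next lemma fixes the shape of the pulse.

\begin{lemma}\label{lem-prof}
There are real Schwartz functions $\varphi_1,\varphi_2,\varphi_3$ and a constant $\nu>0$ such that
\[
K_2(u)=\sum_{i=1}^3\int_\R\varphi_i(y)\varphi_i(y+u)\,dy,\qquad K_3(u)=\sum_{i=1}^3\int_\R\varphi_i(y)\varphi_i(y+u)^2\,dy
\]
satisfy
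\begin{equation}\label{corr}
K_3'(u)=\nu uK_2'(u),\qquad K_2(0)-K_2(u)\ge c\min\{u^2,1\}.
\end{equation}
\end{lemma}
\begin{proof}
Take $\varphi_1(y)=y\exp(-y^2/2)$. Its Fourier transform satisfies $|\widehat\varphi_1(\xi)|^2=2\pi\xi^2\exp(-\xi^2)$. Define $\varphi_2=-\varphi_3$ by
\[
\widehat\varphi_2(\xi)={\rm i}\sqrt\pi\,\xi\exp(-3\xi^2/8)\sqrt{2-\exp(-\xi^2/4)}.
\]
This is an odd, purely imaginary Schwartz function, so $\varphi_2$ is real and Schwartz. We have $\sum_i|\widehat\varphi_i|^2=4\pi\xi^2\exp(-3\xi^2/4)$. Fourier inversion gives
\[
K_2(u)=c_2\left(1-\tfrac23u^2\right)\exp(-u^2/3),\qquad c_2>0,
\]
and the inequality in (\ref{corr}) follows.

In $K_3$, the terms with $i=2$ and $i=3$ cancel. Completing the square in the remaining term,
\[
K_3(u)=\exp(-u^2/3)\int_\R(y-u)y^2\exp\left(-\tfrac32(y-u/3)^2\right)dy=-c_3u^3\exp(-u^2/3),
\]
where $c_3=\frac2{27}\sqrt{2\pi/3}$. Both $K_3'(u)$ and $uK_2'(u)$ are negative multiples of $(3u^2-\frac23u^4)\exp(-u^2/3)$, which proves the identity.
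\end{proof}

For $t\ge1$ define
\begin{equation}\label{defs}
\begin{aligned}
\varepsilon(t)&=t^{-2/3},&\alpha(t)&=r_0(1-t^{-1/6}),\\
\theta(t)&=\exp\Big(2\kappa\nu\int_1^t\alpha(y)\varepsilon(y)\,dy\Big),\qquad&\mu(t)&=\theta(t)\frac{\alpha'(t)}{\alpha(t)}\quad(t>1),
\end{aligned}
\end{equation}
where $r_0>0$ is fixed below. At position $t$, the pulse has amplitude $\alpha(t)$ and speed $\theta(t)$. Its relative loss of amplitude per step is about $\mu(t)$. The functions $\varepsilon,\theta,\mu$ are decreasing, and $\theta\le1$. For $t\ge4$, direct differentiation gives
\begin{equation}\label{slow}
\begin{gathered}
\theta\le C\exp(-ct^{1/3}),\qquad|\theta'|\le C\theta\varepsilon,\qquad|\theta''|\le C\theta\varepsilon^2,\\
\mu\ge ct^{-7/6}\theta=ct^{1/6}\theta\varepsilon^2,\qquad|(\alpha\mu)'|\le C\mu.
\end{gathered}
\end{equation}

Let $t_0\ge4$ be a number to be chosen later, independently of $T$. Put
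\[
t_{n+1}=t_n+\theta(t_n),\qquad S=t_{T+1}.
\]
Define a grid by $y_1=1$ and $y_{j+1}=y_j+\varepsilon_j^2$, where $\varepsilon_j=\varepsilon(y_j)$. We use one block for each pair $(i,j)$ with $i\in\{1,2,3\}$ and $y_j\le2S$. Therefore
\begin{equation}\label{count}
p\le3\left((2S)^{7/3}+1\right).
\end{equation}
Define $\Phi(t),\omega(t)\in\R^p$ and $W(t),V(t)\in\R^{dp}$ by
\begin{gather*}
\Phi_{ij}(t)=\varepsilon_j\varphi_i(y_j-t),\qquad\omega(t)=\alpha(t)\Phi(t),\qquad W_{ij}(t)=\omega_{ij}(t)e,\\
V(t)=\nabla h\big(W(t+\theta(t))\big)-\nabla h\big(W(t)\big).
\end{gather*}
For $t\ge1$ and $0\le n\le3$, we have, with absolute constants,
\begin{equation}\label{norms}
\|\Phi^{(n)}(t)\|\le C,\qquad\|\Phi^{(n)}(t)\|_\infty\le C\varepsilon(t).
\end{equation}
The first bound holds because the cells $[y_j,y_{j+1}]$ have lengths $\varepsilon_j^2\le1$ and the profiles decay rapidly. For the second, use $\varepsilon_j\le C\varepsilon(t)$ when $y_j\ge t/2$, and $|\varphi_i^{(n)}(y_j-t)|\le C/t$ otherwise.

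By (\ref{norms}) we can fix $r_0$, depending only on $r$ and $e$, so that $\|W(t)\|\le r$ for all $t\ge1$. Then $V$ is well defined, and bounds of the form (\ref{norms}) also hold for $\omega$.

\subsection{Monotonicity estimates}

\begin{lemma}\label{lem-grid}
Let $G_1,G_2$ be fixed Schwartz functions and $n\in\{0,1\}$. For $s,t\in[t_0,S]$,
\[
\sum_{j:\,y_j\le2S}\varepsilon_j^{2+n}G_1(y_j-s)G_2(y_j-t)=\varepsilon(t)^n\int_\R G_1(y)G_2(y+u)\,dy+\mathcal O\big(\varepsilon(t)^2\big),
\]
with a constant depending only on $G_1,G_2$.
\end{lemma}
\begin{proof}
The function $G(y)=G_1(y-s)G_2(y-t)$ satisfies $|G(y)|+|G'(y)|\le C(1+|y-t|)^{-3}$. Retain the cells contained in $[t/2,3t/2]$. Everything else is at distance at least $t/2-1$ from $t$, and contributes $\mathcal O(t^{-2})$ to both the sum and the integral.

A retained cell has length $\mathcal O(\varepsilon(t)^2)$, and $|\varepsilon_j-\varepsilon(t)|\le Ct^{-5/3}|y_j-t|$. So, for $y$ in this cell,
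\[
|\varepsilon_j^nG(y_j)-\varepsilon(t)^nG(y)|\le C\varepsilon(t)^2(1+|y-t|)^{-2}.
\]
Integrating over the retained cells proves the claim.
\end{proof}

\begin{lemma}\label{lem-mono}
If $t_0$ is sufficiently large, independently of $T$, then for $t_0\le t\le s\le S$,
\begin{align}
\|V(t)\|&\le C\theta(t),&\|V(s)-V(t)\|&\le C\theta(t)\min\{u,1\},\label{lip}\\
\ip{W(t)}{V(t)}&\ge c\mu(t),&\ip{W(s)-W(t)}{V(s)-V(t)}&\ge c\mu(t)\min\{u,1\}^2.\label{mono}
\end{align}
\end{lemma}
\begin{proof}
{\it Step 1: expansion of $V$.} Let $Y(t)=\nabla h(W(t))$. Since $\psi\in C^4$, (\ref{norms}) shows that $Y',Y'',Y'''$ are bounded by $C$. From
\[
V'(t)=(1+\theta')Y'(t+\theta)-Y'(t)
\]
we obtain $\|V\|+\|V'\|\le C\theta$. This proves (\ref{lip}), because $\theta$ is decreasing. Also $V-\theta Y'=\mathcal O(\theta^2)$, and
\[
(V-\theta Y')'=\big[Y'(t+\theta)-Y'(t)-\theta Y''(t)\big]+\theta'\big[Y'(t+\theta)-Y'(t)\big]=\mathcal O(\theta^2).
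\]

Let $\upsilon(t)\in\R^p$ have components $\ip{e}{V_{ij}(t)}$, so that $\ip{W(s)}{V(t)}=\ip{\omega(s)}{\upsilon(t)}$. Products of vectors below are taken componentwise. By (\ref{taylor}), the numbers $\langle e,Y'_{ij}\rangle$ form the vector
\[
\alpha\Phi'+\alpha'\Phi+\kappa\alpha^2(\Phi^2)'+\big[2\kappa\alpha\alpha'\Phi^2+\varrho'(\omega)\omega'\big].
\]
The bracket and its derivative have norm $\mathcal O(\varepsilon^2)$, by (\ref{taylor}), (\ref{norms}) and $|\alpha'|+|\alpha''|\le C\varepsilon$. Since $\theta\le C\varepsilon^2$, it follows that
\begin{equation}\label{expand}
\upsilon=\theta\big[\alpha\Phi'+\alpha'\Phi+\kappa\alpha^2(\Phi^2)'\big]+E_0,\qquad\|E_0\|+\|E_0'\|\le C\theta\varepsilon^2.
\end{equation}

{\it Step 2: inner products.} In this step and the next, $s,t\in[t_0,S]$ are in either order. By Lemma \ref{lem-grid}, up to errors $\mathcal O(\varepsilon(t)^2)$,
\[
\ip{\Phi(s)}{\Phi(t)}=K_2(u),\quad\ip{\Phi(s)}{\Phi'(t)}=-K_2'(u),\quad\ip{\Phi(s)}{(\Phi^2)'(t)}=-\varepsilon(t)K_3'(u).
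\]
The errors remain $\mathcal O(\varepsilon(t)^2)$ after applying $\partial_s$, $\partial_t$ or $\partial_s\partial_t$. Indeed, Lemma \ref{lem-grid} applies to the differentiated profiles, and $\varepsilon'=\mathcal O(\varepsilon^2)$.

By (\ref{corr}) and (\ref{defs}),
\[
\kappa\alpha(t)\varepsilon(t)\theta(t)K_3'(u)=\tfrac12\theta'(t)uK_2'(u).
\]
Substitution into (\ref{expand}) gives
\begin{equation}\label{inner}
\ip{W(s)}{V(t)}=\alpha(s)\alpha(t)\Big[\mu(t)K_2(u)-\Big(\theta(t)+\frac u2\theta'(t)\Big)K_2'(u)\Big]+E_1(s,t),
\end{equation}
where $|E_1|+|\partial_s\partial_tE_1|\le C\theta(t)\varepsilon(t)^2$.

{\it Step 3: cancellation.} Put $B(s,t)=\ip{W(s)}{V(t)}+\ip{W(t)}{V(s)}$. Since $K_2$ is even, (\ref{inner}) gives
\[
B(s,t)=\alpha(s)\alpha(t)\big[(\mu(s)+\mu(t))K_2(u)+Z(s,t)K_2'(u)\big]+E_1(s,t)+E_1(t,s),
\]
where
\[
Z(s,t)=\theta(s)-\theta(t)-\frac u2\big(\theta'(s)+\theta'(t)\big)
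\]
is the error of the trapezoidal rule for $\theta'$. If $\Theta$ is the maximum of $|\theta''|$ between $s$ and $t$, then
\[
|Z|\le\Theta u^2,\qquad|\partial_sZ|,\ |\partial_tZ|\le\Theta|u|,\qquad|\partial_s\partial_tZ|\le\Theta.
\]
The powers of $u$ are absorbed by the Schwartz function $K_2'$ and its derivatives. By (\ref{slow}), and because $\theta\varepsilon^2$ is decreasing,
\begin{equation}\label{B}
\begin{gathered}
B(s,t)=\alpha(s)\alpha(t)(\mu(s)+\mu(t))K_2(u)+E(s,t),\\
|E|+|\partial_s\partial_tE|\le C\,(\theta\varepsilon^2)(\min\{s,t\}),
\end{gathered}
\end{equation}
with $E$ symmetric.

{\it Step 4: positivity.} Now let $t\le s$. The second inner product in (\ref{mono}) equals
\[
\tfrac12B(s,s)+\tfrac12B(t,t)-B(s,t).
\]
The contribution of $E$ is half the integral of its mixed derivative over $[t,s]^2$. We use this representation when $u\le1$, and the bound on $E$ itself when $u>1$. By (\ref{slow}), the contribution has absolute value at most
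\[
C\theta(t)\varepsilon(t)^2\min\{u,1\}^2\le Ct^{-1/6}\mu(t)\min\{u,1\}^2.
\]
The main term of (\ref{B}) contributes exactly
\[
\alpha(s)\alpha(t)(\mu(s)+\mu(t))\big(K_2(0)-K_2(u)\big)+K_2(0)\big(\alpha(s)-\alpha(t)\big)\big((\alpha\mu)(s)-(\alpha\mu)(t)\big).
\]
The first summand is at least $c\mu(t)\min\{u,1\}^2$ by (\ref{corr}). For the second, (\ref{defs}) and (\ref{slow}) give
\[
|\alpha(s)-\alpha(t)|\le Ct^{-1/6}\min\{u,1\},\qquad|(\alpha\mu)(s)-(\alpha\mu)(t)|\le C\mu(t)\min\{u,1\}.
\]
The inner product is therefore at least $(c-Ct^{-1/6})\mu(t)\min\{u,1\}^2$. In the same way,
\[
\ip{W(t)}{V(t)}=\tfrac12B(t,t)\ge(c-Ct^{-1/6})\mu(t).
\]
Taking $t_0$ large proves (\ref{mono}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-seq}]
Put $w^k=W(t_{T-k})$ for $-1\le k\le T$, so the pulse moves toward smaller $t$. Then $\|w^k\|\le r$, and $v^k=V(t_{T-k})$ for $k\ge0$. By (\ref{lip}),
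\[
\|v^k\|\le C\theta(t_{T-k}),\qquad\delta_k\le C\theta(t_{T-k})^2.
\]
Let $0\le l<k\le T$, and put $t=t_{T-k}$ and $s=t_{T-l}$. Then $\min\{u,1\}\ge\theta(t)\ge\theta(s)$, so
\[
\|v^k-v^l\|+\delta_k+\delta_l\le C\theta(t)\min\{u,1\}.
\]
Together with (\ref{mono}), this proves (\ref{robust}) whenever $c\mu(t)\ge C\beta\theta(t)^2$. The first inequality in (\ref{mono}) gives the case $l=*$ under the same condition.

By (\ref{slow}), $\theta\to0$ and $\mu/\theta^2\to\infty$ as $t\to\infty$. We can therefore fix $t_0$, depending only on $\psi,r,\beta$, so that (\ref{robust}) and $\|v^k\|\le1/\beta$ hold. By (\ref{mono}),
\[
\|v^T\|=\|V(t_0)\|\ge c\mu(t_0)/r,
\]
which is positive and independent of $T$.

It remains to count the blocks; constants may now depend on $\beta$. Since $\theta\le1$ is decreasing, $S\le t+1+(T+1)\theta(t)$ for every $t\ge t_0$. By (\ref{slow}), the choice $t=t_0+C\log^3T$ makes the last term at most $1$. Hence $S=\mathcal O(\log^3T)$, and (\ref{count}) gives $p=\mathcal O(\log^7T)$.
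\end{proof}

\section{Concluding remarks}

A PPA with split subproblems exists for convex programs with non-separable nonlinear constraints, and its last iterate has the same sharp rate as in the linearly constrained case. The proof relies on the fact that the non-quadratic part of its kernel comes from the Lagrangian. For block kernels, any nonzero third derivative rules out a non-ergodic rate independent of the number of blocks. Such guarantees for Bregman methods therefore require averaging, selection of a best iterate, another change to the algorithm, or further assumptions on the problem.

Several questions remain. We have not determined the least number of blocks needed in Theorem \ref{thm-neg}, nor the best rate in Proposition \ref{prop}. The operator in Theorem \ref{thm-neg}(a) is nonlinear, and we do not know whether a linear one suffices. Part (b) uses the same $\psi$ for the primal and dual variables, so it does not cover a quadratic kernel on just one side. Finally, Theorem \ref{thm-pos} is proved without a relaxation step, and the constants in (\ref{region}) have not been optimized.

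\end{document}
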